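\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RTD}{\mathcal R_{RTD}}
\newcommand{\RH}{\mathcal R_{H}}
\newcommand{\FF}{\mathbb F}

\begin{document}
\title{A held state enlarges every finite-letter extension of the unified inner bound for the cognitive interference channel, already on one binary-input channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unified inner bound of Rini, Tuninetti and Devroye (RTD) is the standard achievable region for the discrete memoryless cognitive interference channel. It may be applied to $k$ channel uses at a time, and recent work on broadcast channels shows that $k=2$ can be better than $k=1$. We enlarge the bound with a hidden state that is held for $m$ channel uses. The new region contains the RTD region. Apart from the integer $m$, it is an optimization over one distribution on explicitly bounded alphabets. We give a single channel with binary inputs on which, for each $k$, the new region has points outside the $k$-letter RTD region. Hence no finite-letter extension of the RTD bound is the capacity region of that channel. The gain there is very small. On channels with large alphabets, which depend on $k$, the gain in the direction $(R_1,R_2)$ approaches the factor $(R_1+2R_2)/(R_1+R_2)$. We prove that no inner bound can gain more.
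\end{abstract}

\section{Introduction}

In the cognitive interference channel (CIFC) \cite{DMT}, two transmitter--receiver pairs share a medium, and the cognitive transmitter is told the primary message in advance. The model describes a secondary radio that works in a licensed band and adapts its signal to the incumbent. No computable description of its capacity region is known in general. For the discrete memoryless channel (DM-CIFC), the results closest to ours are the following.

\smallskip
\noindent$\bullet$ {\bf The unified inner bound.} Rini, Tuninetti and Devroye \cite{RTD,RTDj} combined rate-splitting, superposition and binning into a region $\RTD$ that includes the earlier ones. To our knowledge it is still the largest published single-letter region for the general DM-CIFC.

\noindent$\bullet$ {\bf Channels on which it is tight.} These include channels with very weak \cite{Wu} or very strong \cite{MYK} interference, better cognitive decoding and semi-deterministic channels \cite{RTDj}, channels with a more capable cognitive receiver \cite{Vaezi}, and Z-channels with a noiseless primary link \cite{LMGS}.

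\noindent$\bullet$ {\bf Broadcast channels.} With a silent primary transmitter the scheme is Marton's \cite{Marton}. Huang, Liu and Liu \cite{HLL} showed that two-letter Marton coding can beat one-letter Marton coding, so $\RTD$ is not always tight. Their explicit example is computer-certified, has $3\cdot2^{2{,}000{,}000}$ inputs, and has a certified gain of order $10^{-6}$ nats. Salek and Smith \cite{SS} characterized the broadcast capacity region using auxiliary variables with no cardinality bounds.

\noindent$\bullet$ {\bf Other two-letter gains.} Two letters also beat one for the Han--Kobayashi region \cite{NXY} and for superposition coding with three receivers \cite{NY}.

\smallskip
These examples leave open whether each channel has some $k$ for which the $k$-letter RTD region is its capacity region. We give a region $\RH$ with three properties.

1) It is achievable for every DM-CIFC and contains $\RTD$. It has bounded auxiliary alphabets and one unbounded integer parameter (Theorem~\ref{thm:main}).

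2) On one explicit channel with binary inputs, it is not contained in the $k$-letter RTD region for any $k$ (Theorem~\ref{thm:bin}). This answers the question in the negative, with the smallest input alphabets for which both transmitters are active. The proof also determines part of the boundary of the capacity region, and can be checked by hand.

3) On large alphabets that depend on $k$, its gain over the $k$-letter region approaches the largest value possible for any inner bound, in every direction of the rate plane (Theorem~\ref{thm:size}).

\section{Channel Model}

A DM-CIFC has finite input alphabets $\mathcal X_1,\mathcal X_2$, finite output alphabets and a memoryless law $p_{Y_1,Y_2|X_1,X_2}$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The cognitive transmitter sends $X_1^n(W_1,W_2)$, the primary transmitter sends $X_2^n(W_2)$, and receiver $i$ estimates $W_i$ from $Y_i^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs for which the average error probability can be made to vanish.

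We speak of a \emph{Z-channel} when the law of $Y_2$ depends on $X_2$ only. Logarithms are to base two, $h$ is the binary entropy function, and $\nu=|\mathcal X_1||\mathcal X_2|$. For an inner bound $\mathcal R$, its $k$-letter extension $\mathcal R^{(k)}$ is the bound for $k$ parallel copies of the channel, divided by $k$.

\section{A new achievable rate region}

The scheme has two ingredients.

\smallskip
\noindent$\bullet$ {\bf The layers of \cite{RTD}.} Both receivers decode $U_{2c}$ and $U_{1c}$. Receiver 1 also decodes $U_{1pb}$, and receiver 2 also decodes $X_2$ and $U_{2pb}$. Primed rates are binning rates.

\noindent$\bullet$ {\bf A held state.} A variable $S$ selects the joint law of all the layers and is kept for $m$ channel uses. No receiver is required to decode it.

\smallskip
Fix a distribution
\begin{equation}\label{eq:law}
p_S\;p_{U_{2c},U_{1c},U_{1pb},U_{2pb},X_1,X_2|S}\;p_{Y_1,Y_2|X_1,X_2}.
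\end{equation}
Let $Z$ be any collection of these variables other than $S$, and let $Z_1,\dots,Z_m$ be copies of $Z$ that are independent given $S$. Put
\[
H_m(Z)=\frac1mH(Z_1,\dots,Z_m)=-\frac1m\sum_{\mathbf n}\binom{m}{\mathbf n}P_{\mathbf n}\log P_{\mathbf n},
\qquad P_{\mathbf n}=\sum_sp(s)\prod_zp(z|s)^{n_z},
\]
where $\mathbf n=(n_z)$ runs over the vectors of counts with sum $m$. Let $I_m$ be the conditional mutual information formed from $H_m$ in the usual way. Thus $I_1=I$.

\begin{thm}[Region $\RH$]\label{thm:main}
Let $\RH$ be the closure of the set of pairs
\[
R_1=R_{1c}+R_{1pb},\qquad R_2=R_{2c}+R_{2pa}+R_{2pb}
\]
obtained from nonnegative rates which, with $L_j=R_j+R_j'$ and $\beta=I_m(U_{1c};X_2|U_{2c})$, satisfy
\begin{subequations}\label{eq:sys}
\begin{align}
R'_{1c}&\ge\beta,\label{a}\\
R'_{1c}+R'_{1pb}&\ge I_m(U_{1pb},U_{1c};X_2|U_{2c}),\label{b}\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge I_m(U_{1pb},U_{1c};X_2|U_{2c})+I_m(U_{2pb};U_{1pb}|U_{1c},U_{2c},X_2),\label{c}\\
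R_{2c}+R_{2pa}+L_{1c}+L_{2pb}&\le I_m(Y_2;U_{2pb},U_{1c},X_2,U_{2c})+\beta,\label{d}\\
R_{2pa}+L_{1c}+L_{2pb}&\le I_m(Y_2;U_{2pb},U_{1c},X_2|U_{2c})+\beta,\label{e}\\
R_{2pa}+L_{2pb}&\le I_m(Y_2;U_{2pb},X_2|U_{1c},U_{2c})+\beta,\label{f}\\
L_{1c}+L_{2pb}&\le I_m(Y_2;U_{2pb},U_{1c}|X_2,U_{2c})+\beta,\label{g}\\
L_{2pb}&\le I_m(Y_2;U_{2pb}|U_{1c},X_2,U_{2c}),\label{h}\\
R_{2c}+L_{1c}+L_{1pb}&\le I_m(Y_1;U_{1pb},U_{1c},U_{2c}),\label{i}\\
L_{1c}+L_{1pb}&\le I_m(Y_1;U_{1pb},U_{1c}|U_{2c}),\label{j}\\
L_{1pb}&\le I_m(Y_1;U_{1pb}|U_{1c},U_{2c})\label{k}
\end{align}
\end{subequations}
for some integer $m\ge1$ and some distribution \eqref{eq:law} in which $S$ and each $U_j$ take at most $\nu^2+12$ values. Then $\RTD\subseteq\RH\subseteq\mathcal C$ for every DM-CIFC.
\end{thm}

Here $\RTD$ is the closure of the set of pairs given by \eqref{eq:sys} with $m=1$, for arbitrary finite auxiliary alphabets and an arbitrary joint law of the auxiliaries and inputs. Theorem~1 of \cite{RTD} states that $\RTD\subseteq\mathcal C$; see also \cite[Thm.~V.1]{RTDj}.

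Achievability of $\RH$ follows at once. Apply that theorem to $m$ parallel copies of the channel, take as each variable the vector of its $m$ conditionally independent copies, and divide by $m$. The inclusion $\RTD\subseteq\RH$ is proved in Appendix~A.

Each choice in Theorem~\ref{thm:main} is therefore a particular $m$-letter RTD scheme, described by a number of parameters that does not grow with $m$. The region is not single-letter in the strict sense. Our main contribution is to show that no fixed number of letters can reproduce it.

\smallskip
\emph{Remark:} In \cite{RTD}, each of \eqref{d}, \eqref{e}, \eqref{g} and \eqref{i} may be omitted when certain rates vanish. In \cite{RTDj}, \eqref{a} is an equality. Our results hold under either convention, provided it is used for both regions.

\section{Comparison with existing achievable regions}

\subsection{The region of Rini, Tuninetti and Devroye}

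Setting $m=1$ gives the constraints of $\RTD$, so only the alphabet sizes need attention. Appendix~A shows that $\RTD$ is unchanged by the restrictions
\begin{equation}\label{eq:card}
|\mathcal U_{1pb}|\le\nu,\qquad|\mathcal U_{2pb}|\le\nu^2+2,\qquad|\mathcal U_{1c}|\le\nu+8,\qquad|\mathcal U_{2c}|\le\nu+12.
\end{equation}
It follows that $\RH$ contains all the regions unified in \cite{RTD}, and that $\RTD^{(k)}\subseteq\RH^{(k)}$ for every $k$.

\subsection{Its finite-letter extensions}

Consider the following Z-channel with $X_1,X_2\in\{0,1\}$. Given the inputs, the bits $Y_2$, $N$ and $F$ are independent, with
\begin{equation}\label{eq:chan}
\begin{array}{c|ccc}
&P(Y_2=1)&P(N=1)&P(F=1)\\\hline
X_2=0\ \text{(idle)}&0&0&7/8\\
X_2=1\ \text{(busy)}&3/4&1/2&0
\end{array}
\qquad\qquad Y_1=(F,\;X_1\oplus N).
\end{equation}
A busy primary jams the cognitive link. An idle primary leaves it clean, and the flag $F$ usually tells receiver 1 so. Write
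\[
\sigma_\mu(\mathcal R)=\max_{(R_1,R_2)\in\mathcal R}(\mu R_1+R_2),\qquad c(\mu)=\log\bigl(1+7\cdot2^{8(\mu-3)/7}\bigr).
\]
For the weights below, $c(\mu)$ is attained by letting receiver 1 decode the whole primary message.

\begin{thm}\label{thm:bin}
For the channel \eqref{eq:chan}, let $1.95\le\mu\le3$ and $k\ge1$.
\begin{enumerate}
\item[(a)] If $\mu\ge2$, then $\sigma_\mu(\mathcal C)=\sigma_\mu(\RH)=c(\mu)$.
\item[(b)] If $\mu\ge2-1/(k4^k)$, then $\sigma_\mu(\RTD^{(k)})=c(\mu)$.
\item[(c)] If $\mu<2$, then $\sigma_\mu(\RH)>c(\mu)$ and $\sigma_\mu(\RH^{(k)})>c(\mu)$.
\end{enumerate}
In particular, on this channel $\RH\not\subseteq\RTD^{(k)}$ and $\RTD^{(k)}\subsetneq\RH^{(k)}\subseteq\mathcal C$ for every $k$.
\end{thm}

In this range of weights, decoding the primary message is thus optimal exactly when $\mu\ge2$. The region $\RH$ has this threshold, while each finite-letter RTD region has a strictly smaller one. The proof, in Appendix~C, runs as follows.

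\noindent$\bullet$ We reduce all three statements to the sign of one functional of the law of $X_2^k$.

\noindent$\bullet$ We show that it is nonpositive at $\mu=2$, with a margin that depends only on $k$.

\noindent$\bullet$ For $\mu<2$ we make it positive. The common layer describes $X_2$ completely, except on rare long constant runs, whose value it does not reveal. Receiver 1 judges each run from its flags and is usually, but not always, certain.

The scheme uses three states and no binning. The gain that we prove is exponentially small in the length of the runs.

\subsection{The size of the gain}

With larger alphabets the gain can be large. For $a,b>0$ let
\[
\mathcal P(a,b)=\Bigl\{(R_1,R_2)\in\mathbb R_+^2:\ R_2\le b,\quad\frac{R_1}{a}+\frac{R_2}{a+b}\le1\Bigr\}.
\]

\begin{thm}\label{thm:size}
(a) For every DM-CIFC, if $(a,b)\in\mathcal C$ and $a,b>0$, then $\mathcal P(a,b)\subseteq\RTD$.

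(b) For all integers $a\ge2$, $b\ge1$ and $k\ge1$, there is an explicit Z-channel for which
\[
(a-2,b-1)\in\RH\subseteq\mathcal C\subseteq[0,a]\times[0,b],\qquad
\RTD^{(k)}\subseteq\mathcal P(a,b)+[0,\,2\log(a+b)+2]\times[0,1].
\]
\end{thm}

The ray through $(a,b)$ leaves $\mathcal P(a,b)$ at $\frac{a+b}{a+2b}(a,b)$. By (a), no inner bound exceeds $\RTD$ in this direction by a factor greater than $(a+2b)/(a+b)$. By (b), $\RH$ approaches that factor as $a$ and $b$ grow in proportion. The factor tends to $2$ as $b/a\to\infty$.

If the primary rate must stay within one bit of its capacity, the gain in cognitive rate is unbounded. Take $b=a^2$ and $R_2=b-1$. Then $\RH$ gives $R_1=a-2$, whereas $\RTD^{(k)}$ gives at most $2\log(a^2+a)+4$.

In this example the held state serves a different purpose: the binning cost is paid once for $m$ channel uses. The two parts are proved in Appendices~D and~E.

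\section{Conclusion}

A held state enlarges the unified inner bound for the DM-CIFC. On one binary-input channel it strictly enlarges every finite-letter extension. On large alphabets it approaches the greatest possible gain. We have not determined the capacity region of \eqref{eq:chan} for weights below $2$, and we do not claim that $\RH$ is tight there.

\appendices

\section{Containment of $\RTD$ in $\RH$}

We prove \eqref{eq:card}. Write $A,B,U,V$ for $U_{2c},U_{1c},U_{1pb},U_{2pb}$. For $m=1$, the right sides of \eqref{eq:sys} are determined by $p_{X_1,X_2}$, the four quantities
\[
H(X_2|A),\quad H(Y_1|A),\quad H(Y_2|A),\quad H(Y_2|X_2,A),
\]
and the eight quantities
\begin{gather*}
H(X_2|A,B),\quad H(Y_1|A,B),\quad H(Y_2|A,B),\quad H(Y_2|X_2,A,B),\\
H(X_2|U,A,B),\quad H(Y_1|U,A,B),\quad H(Y_2|V,X_2,A,B),\quad I(U;V|X_2,A,B).
\end{gather*}
Lowering either of the last two only relaxes \eqref{eq:sys}. We use the fact that a polytope of nonnegative vectors defined by $r$ linear equations has vertices with at most $r$ nonzero entries.

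{\bf Reducing $U$.} This step adapts the perturbation method of Gohari and Anantharam \cite{GA}. For each $(a,b)$, write $p(u|a,b)$ as a mixture of vertices of
\[
\Bigl\{q\ge0:\ \sum_uq(u)\,p(x_1,x_2|u,a,b)=p(x_1,x_2|a,b)\ \text{ for all }x_1,x_2\Bigr\}.
\]
Let $K$ be the index of the vertex. We have the Markov chains
\[
K-(A,B,U)-(V,X_1,X_2,Y_1,Y_2),\qquad K-(A,B)-(X_1,X_2,Y_1,Y_2).
\]
Replacing $B$ by $(B,K)$ therefore preserves the first six of the eight quantities. It does not increase the seventh. Nor does it increase the eighth, which becomes $H(V|X_2,A,B,K)-H(V|U,X_2,A,B)$. Given the new $(A,B)$, the variable $U$ takes at most $\nu$ values, and we relabel them.

{\bf Reducing the others.} Each of the following steps passes to a vertex and then relabels.

For each $(a,b)$, reweight $p(v|a,b)$ while preserving $p(u,x_1,x_2|a,b)$, $H(Y_2|V,X_2,a,b)$ and $H(U|V,X_2,a,b)$. This leaves at most $\nu^2+2$ values.

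For each $a$, reweight $p(b|a)$ while preserving $p(x_1,x_2|a)$ and the eight quantities. This leaves at most $\nu+8$ values.

Finally, reweight $p(a)$ while preserving $p(x_1,x_2)$ and all twelve quantities. This leaves at most $\nu+12$ values. \hfill$\square$

\section{Two inequalities for Z-channels}

Suppose that $(kR_1,kR_2)$ satisfies the RTD constraints for $k$ copies of a Z-channel. Put $A=U_{2c}$ and $U=(U_{1c},U_{1pb})$. Then
\begin{align}
kR_1&\le I(U;Y_1^k|A)-I(U;X_2^k|A),\label{z1}\\
k(R_1+R_2)&\le I(U,A;Y_1^k)-I(U;X_2^k|A)+I(X_2^k;Y_2^k|A).\label{z2}
\end{align}
The first inequality follows from \eqref{b} and \eqref{j}. For the second, \eqref{a} and \eqref{e} give $R_{2pa}+R_{2pb}\le I(X_2^k;Y_2^k|A)$. Add to this the difference of \eqref{i} and \eqref{b}.

The omissions allowed in \cite{RTD} cause no difficulty. Constraint \eqref{e} is omitted only when $R_{2pa}=R_{2pb}=0$, and then it is not needed. Constraint \eqref{i} is omitted only when $R_1=0$, and then the upper bounds in Theorems~\ref{thm:bin} and~\ref{thm:size} are trivial.

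\section{Proof of Theorem~\ref{thm:bin}}

For a block of $k$ uses, write $X,Y,N,F$ for $X_2^k,Y_2^k,N^k,F^k$, and use the subscript $i$ for their coordinates. For a law $P$ of $X$, define
\[
\Phi(P)=\mu\bigl(k-H(N|X)\bigr)+I(X;F),\qquad
\Psi(P)=I(X;Y)-I(X;F)-\mu I(X;N|F).
\]
The functional $\Psi$ compares three channels. A two-letter gain for a related three-channel functional was found in \cite{NY}.

Suppose that $T-X-(Y,N,F)$ is a Markov chain. Then $H(N|F,T)=H(N|X)+I(X;N|F,T)$ and $I(T;F)=I(X;F)-I(X;F|T)$. Hence
\begin{equation}\label{eq:id}
\mu\bigl(k-H(N|F,T)\bigr)+I(T;F)+I(X;Y|T)=\Phi(P_X)+\mathbb E\,\Psi(P_{X|T}).
\end{equation}
For a single Bernoulli$(p)$ primary input, the mutual informations with $Y$, $N$ and $F$ are
\[
I_Y(p)=h(\tfrac34p)-p\,h(\tfrac34),\qquad I_N(p)=h(\tfrac12p)-p,\qquad I_F(p)=h(\tfrac78(1-p))-(1-p)h(\tfrac78).
\]

{\bf The maximum of $\Phi$.} The quantity $k-H(N|X)$ is the expected number of idle symbols, and $I(X;F)\le\sum_iI(X_i;F_i)$. So $\Phi$ is maximized by an i.i.d.\ law whose parameter maximizes $\mu(1-p)+I_F(p)$.

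Put $w=\frac78(1-p)$. Since $h(\frac78)=3-\frac78\log7$, this function equals $h(w)+tw$, where $t=\log7+\frac87(\mu-3)$. Its maximum is $\log(1+2^t)=c(\mu)$, attained at $w/(1-w)=2^t$. For $1.95\le\mu\le3$ we have $3<2^t\le7$. The maximizer $p_\mu$ thus lies in $[0,\frac17)$, it is positive for $\mu<3$, and
\begin{equation}\label{eq:Phi}
\max_P\Phi(P)=k\,c(\mu).
\end{equation}
We also need
\begin{equation}\label{eq:slack}
I_F(p)<I_Y(p)\qquad\text{for }0<p\le\tfrac17.
\end{equation}
By concavity, $I_F(p)/p$ and $I_Y(p)/p$ are nonincreasing. For $p\le0.1$, use $I_F'(0)=3$ and $I_Y(0.1)>0.303$. For $0.1\le p\le\frac17$, use $10I_F(0.1)<2.58$ and $7I_Y(\frac17)>2.62$.

{\bf Achievable pairs.} In the $k$-letter RTD constraints take $U_{2c}=T$. Let $U_{1pb}=X_1^k$ be uniform and independent of $(T,X)$, and let the other auxiliaries be constant. Then $I(T;Y_1^k)=I(T;F)$ and $I(X_1^k;Y_1^k|T)=k-H(N|F,T)$. The constraints hold for
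\[
R_{1pb}=k-H(N|F,T),\qquad R_{2pa}=I(X;Y|T),\qquad R_{2c}=\min\{I(T;F),I(T;Y)\},
\]
with all other rates zero. So whenever $I(T;F)\le I(T;Y)$, the quantity \eqref{eq:id} is attained by $k(\mu R_1+R_2)$.

Choose $T=X$ to be i.i.d.\ Bernoulli$(p_\mu)$. Since $\Psi$ vanishes on point masses, \eqref{eq:Phi} and \eqref{eq:slack} give $\sigma_\mu(\RTD^{(k)})\ge c(\mu)$ for every $k$.

{\bf An upper bound.} Let $Y'=X_1^k\oplus N$, and put $T=(A,U)$ in the notation of Appendix~B. We first show that precoding cannot reduce the entropy of the noise:
\begin{equation}\label{eq:pre}
H(Y'|F,T)\ge H(N|F,T).
\end{equation}
Fix $i$ and let $O=(F,T,(Y'_j)_{j\ne i})$. Given $O$ and both input blocks, $N_i$ is uniform if $X_i=1$ and zero otherwise. Therefore
\[
\bigl|\mathbb E[(-1)^{Y_i'}|O]\bigr|\le P(X_i=0|O)=\mathbb E[(-1)^{N_i}|O],
\]
and so $H(Y_i'|O)\ge H(N_i|O)$. Setting the $i$th cognitive input to zero thus does not increase $H(Y'|F,T)$. Doing this for each $i$ in turn proves \eqref{eq:pre}.

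By data processing, $I(U;F|A)$ and $I(U;Y|A)$ are both at most $I(U;X|A)$. Hence \eqref{z1}, \eqref{z2} and \eqref{eq:pre} give
\[
kR_1\le k-H(N|F,T),\qquad k(R_1+R_2)\le k-H(N|F,T)+I(T;F)+I(X;Y|T).
\]
Add $\mu-1$ times the first inequality to the second. By \eqref{eq:id} and \eqref{eq:Phi},
\begin{equation}\label{eq:ub}
\mu R_1+R_2\le c(\mu)+\frac1k\max_P\Psi(P).
\end{equation}
For a reliable code of length $k$, Fano's inequality gives \eqref{z1} and \eqref{z2} up to $o(k)$, with $A$ constant and $U=W_1$. So \eqref{eq:ub} also holds for such codes, up to $o(1)$. Parts (a) and (b) now follow from the next lemma.

\begin{lem}
If $\mu\ge2-1/(k4^k)$, then $\Psi(P)\le0$ for every law $P$ on $\{0,1\}^k$.
\end{lem}

\begin{proof}
Let $N'$ be a copy of $N$ that is independent of $(Y,N,F)$ given $X$. The coordinatewise OR of $N$ and $N'$ has the same conditional law as $Y$. Therefore
\[
I(X;Y|F)\le I(X;N,N'|F)=2I(X;N|F)-I(N;N'|F).
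\]
Since $I(X;Y)-I(X;F)=I(X;Y|F)-I(X;F|Y)$, we obtain
\[
\Psi(P)\le(2-\mu)I(X;N|F)-\Lambda,\qquad\Lambda=I(N;N'|F)+I(X;F|Y)\ge0.
\]
Also $I(X;N|F)\le\sum_iI(X_i;N_i|F)$. It suffices to prove $I(X_i;N_i|F)\le4^k\Lambda$ for each $i$.

For a single Bernoulli$(p)$ input the OR is a sufficient statistic, so $I(N_i;N_i')=2I_N(p)-I_Y(p)$. Thus $I_N(p)=2I(N_i;N_i')+g(p)$, where $g=2I_Y-3I_N$. We have $g(0)=g(1)=0$ and
\[
g''(p)=-\frac{3\log e}{(2-p)(4-3p)}\ge-3\log e.
\]
Hence $g(p)\le\frac32p(1-p)\log e$. Apply this conditionally on $F$ and average, to get
\begin{equation}\label{eq:v1}
I(X_i;N_i|F)\le2I(N;N'|F)+\tfrac32\operatorname{Var}(X_i)\log e.
\end{equation}

Pinsker's inequality gives $I_F(p)\ge2(\frac78)^2p(1-p)\log e\ge\frac32p(1-p)\log e$. Let $\alpha_x=P(X_i=x,Y=0^k)$, so that $\alpha_x\ge4^{-k}P(X_i=x)$. Keeping only the event $Y=0^k$ and the $i$th coordinate,
\begin{equation}\label{eq:v2}
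I(X;F|Y)\ge\frac32\,\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}\log e\ge4^{-k}\cdot\tfrac32\operatorname{Var}(X_i)\log e.
\end{equation}
The last step holds because the fraction is nondecreasing in each $\alpha_x$. Together, \eqref{eq:v1} and \eqref{eq:v2} give $I(X_i;N_i|F)\le4^k\Lambda$.
\end{proof}

{\bf Long runs make $\Psi$ positive.} Let $\mu<2$, and consider blocks of length $m$. Let $Q$ put mass $\pi$ on $1^m$ and mass $1-\pi$ on $0^m$, where $\pi/(1-\pi)=2^{-m}/m$. We have
\[
\Psi(Q)=\mu H(X|F,N)-(\mu-1)H(X|F)-H(X|Y).
\]
In each of these three terms, only the all-zero observation leaves $X$ uncertain. If that observation has joint probabilities $u\le v$ with the two inputs, the conditional entropy is $\phi(u,v)=u\log(1+v/u)+v\log(1+u/v)$. This satisfies
\[
u\log(v/u)\le\phi(u,v)\le u\log(v/u)+3u.
\]
With $u=(1-\pi)8^{-m}$, we find
\begin{align*}
H(X|F,N)&=\phi(u,\pi2^{-m})\ge u(m-\log m),\\
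H(X|F)&=\phi(u,\pi)\le u(2m-\log m+3),\\
H(X|Y)&=\phi(u/m,1-\pi)\le\tfrac um(3m+\log m+3)\le6u.
\end{align*}
Therefore $\Psi(Q)\ge u\bigl[(2-\mu)m-\log m-9\bigr]$, which is positive for all large $m$. Fix such an $m$.

{\bf The held state.} Let $S$ take the values $\circ,0,1$ with probabilities $1-\epsilon$, $\epsilon(1-\pi)$ and $\epsilon\pi$.

\noindent$\bullet$ If $S=\circ$, the primary input is Bernoulli$(p_\mu)$ and $U_{2c}$ equals it.

\noindent$\bullet$ Otherwise, the primary input equals $S$ and $U_{2c}=*$.

Choose the other variables as in the achievable pairs above, with $T=U_{2c}^m$. The conditional law of $X$ is $Q$ when $T=*^m$, and a point mass otherwise. So $\mathbb E\,\Psi(P_{X|T})=\epsilon\Psi(Q)$.

The law of $X$ is $(1-\epsilon)P_0+\epsilon Q$, where $P_0$ is i.i.d.\ Bernoulli$(p_\mu)$. The law $P_0$ is a maximizer of $\Phi$ in the interior of the simplex, where $\Phi$ is smooth. Hence \eqref{eq:id} equals
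\[
m\,c(\mu)+\epsilon\Psi(Q)-O(\epsilon^2).
\]
By \eqref{eq:slack} and continuity, $I(T;F)<I(T;Y)$ for small $\epsilon$, so this value is attained. Thus $\sigma_\mu(\RH)>c(\mu)$.

Finally, take $m$ to be a multiple of $k$ and group the letters $k$ at a time. The grouped auxiliaries have at most $3^k$ values, so the same rate pair lies in $\RH^{(k)}$. This proves (c). \hfill$\square$

\section{Proof of Theorem~\ref{thm:size}(a)}

We apply randomized time division to auxiliary variables of the kind used in the broadcast outer bound of \cite{NEG}. Since $\RTD$ is closed, we may assume that rates strictly larger than $a$ and $b$ are achievable. Take a code of large length $n$ at such rates.

Let $J$ be uniform on $\{1,\dots,n\}$, and let $X=(X_1,X_2)$, $Y_1$ and $Y_2$ be the symbols at time $J$. Put $Y_1^-=Y_1^{J-1}$, $Y_2^+=Y_{2,J+1}^n$ and $\Omega=(J,Y_1^-,Y_2^+)$. Fano's inequality gives
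\begin{align*}
a&\le I(W_1;Y_1|Y_1^-,J),&a&\le I(X;Y_1|W_2,Y_1^-,J),\\
b&\le I(W_2;Y_2|Y_2^+,J),&b&\le I(X;Y_2|W_1,Y_2^+,J).
\end{align*}
By the Csisz\'ar sum identity \cite{EGK}, for $t=1,2$,
\[
\kappa_t:=I(Y_2^+;Y_1|W_t,Y_1^-,J)=I(Y_1^-;Y_2|W_t,Y_2^+,J).
\]
The chain rule and memorylessness now yield
\begin{align*}
I(X;Y_1|W_2,J)&\ge a,&I(X;Y_1|W_2,\Omega)&\ge(a-\kappa_2)^+,&I(W_1,\Omega;Y_1)&\ge a+\kappa_1,\\
I(X;Y_2)&\ge b,&I(X;Y_2|W_1,\Omega)&\ge(b-\kappa_1)^+,&I(W_2,\Omega;Y_2)&\ge b+\kappa_2,
\end{align*}
and $I(\Omega;Y_2|W_2,J)\ge\kappa_2$.

Let $Q$ be an independent Bernoulli$(\theta)$ variable, and put $\bar\theta=1-\theta$. Set
\[
(U_{2c},U_{1c},U_{1pb},U_{2pb})=
\begin{cases}
((Q,J,W_2),\ \Omega,\ X_1,\ \emptyset),&Q=1,\\
((Q,W_1,\Omega),\ \emptyset,\ \emptyset,\ X_1),&Q=0.
\end{cases}
\]
Since $X_2$ is a function of $(J,W_2)$, the right sides of \eqref{a}--\eqref{c} vanish. The right sides of \eqref{d}--\eqref{k} are at least, in order,
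\begin{gather*}
b+\theta\kappa_2,\qquad\theta\kappa_2+\bar\theta(b-\kappa_1)^+,\qquad\bar\theta(b-\kappa_1)^+,\qquad\theta\kappa_2,\qquad0,\\
\theta a+\bar\theta(a+\kappa_1),\qquad\theta a,\qquad\theta(a-\kappa_2)^+.
\end{gather*}
All the constraints therefore hold for
\begin{align*}
R_{1pb}&=\theta(a-\kappa_2)^+,&R_{1c}&=\theta a-R_{1pb}\le\theta\kappa_2,\\
R_{2pa}&=\bar\theta(b-\kappa_1)^+,&R_{2c}&=\min\{b,\bar\theta(a+b)\}-R_{2pa}\le\bar\theta(a+\kappa_1),
\end{align*}
with the other rates zero. As $\theta$ ranges over $[0,1]$, the pairs $(\theta a,\min\{b,\bar\theta(a+b)\})$ trace the upper boundary of $\mathcal P(a,b)$. Lowering the message rates gives the rest. \hfill$\square$

\section{Proof of Theorem~\ref{thm:size}(b)}

{\bf The channel.} Put $s=(a+b)^2$, $\ell=10k(a+b)^3$, $D=s\ell$ and $q=2^\ell$. Identify $\FF_2^D$ with the field $\FF_{q^s}$. Let $\Sigma$ be the set of elements of norm one over $\FF_q$, so that $|\Sigma|=(q^s-1)/(q-1)\ge2^{D-\ell}$.

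Call $x$ and $z$ neighbors if $x+z\in\Sigma$. The norm-graph theorem of Koll\'ar, R\'onyai and Szab\'o \cite{KRS} states that any $s$ distinct elements have at most $s!$ common neighbors.

Let $\mathcal X_1=\Sigma$, $\mathcal X_2=\FF_2^D$ and $Z=X_1+X_2$. Receiver 1 sees $Y_1=(G,GZ)$, where $G$ is a uniform $a\times D$ binary matrix drawn afresh at each use. Receiver 2 sees $X_2$ with probability $b/D$, and an erasure otherwise. Clearly $\mathcal C\subseteq[0,a]\times[0,b]$.

{\bf The new region.} Let $S=(X_1,X_2)$ be uniform, let $U_{1pb}=Z$, let the other auxiliaries be constant, and take $m=\ell$. Then $I_m(Z;X_2)\le\ell/m=1$.

A uniform $ma\times D$ matrix with $ma\le D$ has expected rank at least $ma-1$. Hence $I_m(Z;Y_1)\ge a-1$. Moreover,
\[
I_m(X_2;Y_2)=\frac Dm\Bigl(1-\bigl(1-\tfrac bD\bigr)^m\Bigr)\ge b-\frac{mb^2}{2D}\ge b-1.
\]
The rates $R_{1pb}=a-2$, $R'_{1pb}=1$ and $R_{2pa}=b-1$, with the others zero, therefore satisfy \eqref{eq:sys}.

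{\bf A combinatorial lemma.} Let $K=s\,2^{a+3ka^2}$. Then $\log K\le5k(a+b)^2\le D$.

\begin{lem}\label{lem:comb}
For every law $P$ on $\FF_2^D$ there are sets $\mathcal K$ and $\mathcal Z$, with $|\mathcal K|\le2K^{s+1}$, such that

(i) each $x\notin\mathcal K$ has at most $s-1$ neighbors in $\mathcal Z$;

(ii) $P((z+\Sigma)\setminus\mathcal K)\le s/K$ for each $z\notin\mathcal Z$.
\end{lem}

\begin{proof}
Let $\mathcal K_0$ be the set of points of mass at least $K^{-s-1}$, and let $P'$ be the restriction of $P$ to its complement. Let $\mathcal Z$ consist of $K$ points $z$ with the largest values of $P'(z+\Sigma)$. Let $\mathcal K_1$ be the set of points with at least $s$ neighbors in $\mathcal Z$.

By \cite{KRS}, $|\mathcal K_1|\le\binom Ks s!\le K^s$, so $P'(\mathcal K_1)\le1/K$. Hence
\[
\sum_{z\in\mathcal Z}P'(z+\Sigma)\le(s-1)+KP'(\mathcal K_1)\le s.
\]
By the choice of $\mathcal Z$, every $z\notin\mathcal Z$ has $P'(z+\Sigma)\le s/K$. Take $\mathcal K=\mathcal K_0\cup\mathcal K_1$.
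\end{proof}

{\bf The cognitive rate in $\RTD^{(k)}$.} We start from \eqref{z1} and \eqref{z2}. From here on, $X_i$, $Z_i$ and $Y_i=(G_i,G_iZ_i)$ denote the primary input, the sum of the inputs and the cognitive output at time $i$. Symbols without a subscript denote blocks. Since $R_1\ge0$, \eqref{z1} implies
\begin{equation}\label{eq:cost}
I(U;X|A)\le ka.
\end{equation}

Apply Lemma~\ref{lem:comb} to the law of $X_i$ given $A$. This gives sets $\mathcal K_i$ and $\mathcal Z_i$ that depend on $A$. Let $\theta_i=P(X_i\in\mathcal K_i)$, and let $\theta$ be the average of the $\theta_i$.

Let $E_i$ be the indicator of $\{X_i\notin\mathcal K_i,\ Z_i\in\mathcal Z_i\}$. Put $(\hat Z_i,\hat Y_i)=(Z_i,Y_i)$ if $E_i=1$, and $(\hat Z_i,\hat Y_i)=(*,*)$ otherwise. By (i), $\hat Z_i$ takes at most $s$ values given $(A,X_i)$. Therefore
\[
I(U;\hat Y|A)\le I(U;\hat Z|A)\le I(U;X|A)+k\log s,
\]
and \eqref{z1} gives
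\begin{equation}\label{eq:chain}
kR_1\le k\log s+\sum_iI(U;Y_i|A,\hat Y,Y^{i-1}).
\end{equation}

The event $E_i=1$ contributes nothing to the $i$th term. On $E_i=0$, the tuple $(U,A,\hat Y,Y^{i-1})$ is a function of $V_i=(A,U,E^k,(Y_j)_{j\ne i})$. The matrix $G_i$ is independent of $(V_i,Z_i)$, and it maps two distinct points to the same value with probability $2^{-a}$. As in the leftover hash lemma \cite{ILL}, Jensen's inequality gives
\[
H(G_iZ_i|G_i,V_i=v)\ge\mathbb E\bigl[-\log\bigl(2^{-a}+p(Z_i|v)\bigr)\,\big|\,V_i=v\bigr].
\]
Let $\mathcal L_i=\{z:p(z|V_i)\ge2^{-a}\}$, a set of at most $2^a$ points. The $i$th term of \eqref{eq:chain} is then at most
\[
\mathbb E\bigl[(1-E_i)\log\bigl(1+2^ap(Z_i|V_i)\bigr)\bigr]\le1+aP(E_i=0,\ Z_i\in\mathcal L_i)\le1+a\theta_i+a\rho_i.
\]
Here $\rho_i$ is the probability that $X_i$ lies outside $\mathcal K_i$ and has a neighbor in $\mathcal L_i\setminus\mathcal Z_i$.

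If $X_i$ and $V_i$ were independent given $A$, then by (ii) this event would have probability at most $2^as/K=2^{-3ka^2}$. Data processing for divergence, followed by \eqref{eq:cost}, gives
\[
3ka^2\rho_i\le I(V_i;X_i|A)+1\le ka+k+(k-1)a+1\le3ka.
\]
So $a\rho_i\le1$, and
\begin{equation}\label{eq:r1}
R_1\le a\theta+\log s+2.
\end{equation}

{\bf The sum rate in $\RTD^{(k)}$.} We have $H(X_i|A)\le1+\log(2K^{s+1})+(1-\theta_i)D$. By the choice of $\ell$,
\[
\frac bD\bigl(2+(s+1)\log K\bigr)\le\frac{2b\log K}{\ell}\le1.
\]
Hence \eqref{z2} gives
\begin{equation}\label{eq:r12}
R_1+R_2\le a+\frac b{kD}\sum_iH(X_i|A)\le a+(1-\theta)b+1.
\end{equation}

Put $r_1=(R_1-\log s-2)^+$ and $r_2=(R_2-1)^+$. By \eqref{eq:r1}, $r_1\le a\theta\le a$. Then \eqref{eq:r12} gives $r_2\le(a+b)(1-r_1/a)$. Since also $r_2\le b$, the pair $(r_1,r_2)$ lies in $\mathcal P(a,b)$. As $\log s=2\log(a+b)$, this is the claimed inclusion. \hfill$\square$

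\begin{thebibliography}{99}
\bibitem{DMT} N. Devroye, P. Mitran, and V. Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.
\bibitem{RTD} S. Rini, D. Tuninetti, and N. Devroye, ``State of the cognitive interference channel: a new unified inner bound,'' \emph{Int. Zurich Seminar on Communications}, 2010; arXiv:0910.3028.
\bibitem{RTDj} S. Rini, D. Tuninetti, and N. Devroye, ``New inner and outer bounds for the memoryless cognitive interference channel and some new capacity results,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 7, 2011. Numbering follows arXiv:1003.4328.
\bibitem{Wu} W. Wu, S. Vishwanath, and A. Arapostathis, ``Capacity of a class of cognitive radio channels: interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 11, 2007.
\bibitem{MYK} I. Mari\'c, R. D. Yates, and G. Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
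\bibitem{Vaezi} M. Vaezi, ``The capacity of more capable cognitive interference channels,'' arXiv:1207.2094.
\bibitem{LMGS} N. Liu, I. Mari\'c, A. Goldsmith, and S. Shamai, ``The capacity region of the cognitive Z-interference channel with one noiseless component,'' arXiv:0812.0617.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.
\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{SS} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.
\bibitem{NXY} C. Nair, L. Xia, and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' \emph{Proc. IEEE ISIT}, 2015.
\bibitem{NY} C. Nair and M. Yazdanpanah, ``Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets,'' \emph{Proc. IEEE ISIT}, 2017.
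\bibitem{GA} A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012.
\bibitem{NEG} C. Nair and A. El Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, 2007.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{KRS} J. Koll\'ar, L. R\'onyai, and T. Szab\'o, ``Norm-graphs and bipartite Tur\'an numbers,'' \emph{Combinatorica}, vol. 16, 1996.
\bibitem{ILL} R. Impagliazzo, L. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' \emph{Proc. ACM STOC}, 1989.
\end{thebibliography}

\end{document}
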